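# Two-Choice D2D Collaboration on Uncorrelated Scale-Free Graphs: Fibonacci Tails and Optimal Tie Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-choice device-to-device (D2D) collaboration, a user polls a random neighbor and the less loaded of the two takes the task. Wang, Ye and Lui describe this scheme by a mean field model with bounded degrees, and let ties be broken arbitrarily. We ask what happens when degrees have a power-law tail of index $\alpha>1$, and find that the answer depends on the tie rule. At every load below one, the mean field fraction of users with at least $i$ tasks is $\exp(-\Theta(\theta^i))$. If ties are forwarded with any fixed positive probability, $\theta$ is a *generalized Fibonacci constant*, equal to the golden ratio when $\alpha=2$. If ties stay at their origin, $\theta$ jumps to $\min(\alpha,2)$. We then prove that the equilibrium maximum workload of the stochastic $N$-user system is $\log\log N/\log\theta+O(1)$, provided the power law holds over a polynomial range and polling is uncorrelated up to a polynomially small error. This covers freshly sampled neighbors and static Chung–Lu graphs with expected degrees in $[N^{\epsilon},N^{1-\epsilon}]$. Under the same conditions, *keeping ties is optimal* up to an additive constant among all online rules that choose between the two users.

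## I. Introduction

The power of two (Po2) choices is a basic tool for decentralized load balancing. If each task joins the shorter of two uniformly sampled queues, the limiting fraction of queues with at least $i$ tasks at load $\rho$ is $\rho^{2^i-1}$ [2], [3]. The longest of $N$ queues then has length $\log_2\log N+O(1)$ [4].

In D2D collaboration, the two choices are not alike. One is the user who generated the task. The other is a neighbor, who is reached with probability proportional to its degree. Wang, Ye and Lui [1] capture this asymmetry by a degree-based mean field model. They state tail bounds with the classical base $2$ under the condition $(1+k_{\max}/\bar k)\rho<2$, where $k_{\max}$ and $\bar k$ are the maximum and mean degrees.

Degree-based models come from the study of epidemics, where power-law degrees change the behavior qualitatively [5]. For such degrees the above condition fails at every load. Hence we ask: *how much of the power of two choices survives on a scale-free graph, and can a different rule recover the loss?*

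There are two difficulties. First, the mean field equations do not close on the workload distribution, since each level involves degree moments at lower levels. Second, a mean field limit describes fixed workload levels, whereas the maximum is decided at growing levels by a vanishing fraction of users. This paper makes the following contributions.

- For power-law degrees of finite mean, we determine the form of the mean field workload tail up to constant factors (Theorem 2). The base of the double exponential is *discontinuous in the tie rule*, although that rule has no effect when degrees are equal.
- We show that the same base governs the maximum workload of the stochastic system on static or dynamic graphs that are uncorrelated in a quantitative sense (Theorem 3). The result holds at every load below one, and is sharp up to an additive constant when the correlation error is polynomially small.
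- In that regime, we prove that no online choice between the two users improves on keeping ties by more than an additive constant, even with knowledge of all degrees and workloads (Theorem 4).

## II. System Model

### A. D2D Collaboration

Each user $u\in\mathcal N=\{1,\dots,N\}$ generates tasks as a Poisson process of rate $\rho\in(0,1)$ and serves its queue at exponential rate $1$. Offloading to an edge server only rescales the load: in the notation of [1], $\rho=x_c\lambda/\mu$. Let $Q_u$ be the number of tasks, or workload, of user $u$.

A task generated at $u$ polls one user $v$. It is forwarded if $Q_v<Q_u$ and kept if $Q_v>Q_u$. If $Q_v=Q_u$, it is forwarded with probability $\beta\in[0,1]$. The equations of [1] use $\beta=1/2$. We call $\beta=0$ *keeping ties*.

### B. Scale-Free Degrees

The *weight* of a user is its (expected) degree divided by the mean degree. Let $W$ be the weight of a uniformly chosen user, so that $\mathbb EW=1$. The power law assumption is
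$$
a x^{-\alpha}\le \mathbb P(W\ge x)\le A x^{-\alpha},\qquad x\ge1, \tag{1}
$$
with $\alpha>1$ and $a,A>0$. It holds for a degree distribution $p(k)\asymp k^{-\alpha-1}$, where $\asymp$ denotes equality up to constant factors.

Write $\alpha=n+\delta$ with an integer $n\ge1$ and $\delta\in(0,1]$. Let $\theta_\alpha$ be the positive root of
$$
x^{-1}+x^{-2}+\dots+x^{-n}+\delta x^{-n-1}=1. \tag{2}
$$
The left side is decreasing, exceeds $1$ at $x=1$, and is below $1$ at $x=\alpha$ and at $x=2$. Hence
$$
1<\theta_\alpha<\theta^*:=\min(\alpha,2).
$$
For example, $\theta_2$ is the golden ratio and $\theta_3$ is the tribonacci constant. Throughout, we set
$$
\theta=\begin{cases}\theta_\alpha&\text{if }\beta>0,\\ \theta^*&\text{if }\beta=0.\end{cases} \tag{3}
$$
The letters $c,C$ denote positive constants that may change from line to line. They never depend on $N$ or on the workload level.

## III. Stationary Point of the Mean Field Model

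### A. ODE System

Let $p$ be a distribution on the positive integers with finite mean $\bar k$, and put $w_k=k/\bar k$ for $k$ in its support. Let $s_{k,i}$ be the fraction of degree-$k$ users with at least $i$ tasks, with $s_{k,0}=1$, and let $q_{k,i}=s_{k,i}-s_{k,i+1}$. Define
$$
\langle f\rangle_i=\sum_kp(k)f(w_k)s_{k,i},\qquad s_i=\langle1\rangle_i,\qquad \tilde s_i=\langle w\rangle_i .
$$
Thus $s_i$ is the workload tail of a task's origin, and $\tilde s_i$ is that of the polled neighbor. A degree-$k$ user holding $i$ tasks gains one at rate $\rho z_{k,i}$, where
$$
z_{k,i}=(1-\beta)\tilde s_i+\beta\tilde s_{i+1}+w_k\big(\beta s_i+(1-\beta)s_{i+1}\big).
$$
The state evolution is
$$
\dot s_{k,i}=F_{k,i}(\boldsymbol s):=\rho z_{k,i-1}q_{k,i-1}-q_{k,i},\qquad i\ge1. \tag{4}
$$
For $\beta=1/2$ this is the model of [1]. With equal degrees, $z_{k,i}=s_i+s_{i+1}$ for every $\beta$.

A *stationary point* is a zero of $\boldsymbol F$ such that $s_{k,i}\downarrow0$ as $i\to\infty$ for every $k$.

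**Theorem 1.** *For every degree distribution of finite mean, every $\rho\in(0,1)$ and every $\beta\in[0,1]$, Eq. (4) has a unique stationary point. It satisfies $s_{i+1}=\rho s_i\tilde s_i$.*

See Appendix A for the proof. For bounded degrees and $\beta=1/2$, the last identity is Corollary 3 of [1].

### B. Workload Tail

Up to constant factors, we can eliminate $\tilde s_i$ and obtain a closed recursion. For $K\ge1$, let $\Lambda(K)=K^{1-\delta}$ if $\delta<1$, and $\Lambda(K)=1+\log K$ if $\delta=1$.

**Lemma 1.** *Under Eq. (1), the stationary point satisfies, for $i>n$,*
$$
s_{i+1}\asymp\begin{cases}
s_is_{i-1}\cdots s_{i-n}\,\Lambda(1/s_{i-n})&\text{if }\beta>0,\\
s_i^2\,\Lambda(1/s_i)&\text{if }\beta=0,\ \alpha\le2,\\
s_i^2&\text{if }\beta=0,\ \alpha>2.
\end{cases}
$$

See Appendix B for the proof. The intuition is as follows. A hub of weight $w$ is polled $w$ times as often as an average user, so it fills up to the level $j$ at which $ws_j\approx1$. If it accepts ties, it rises one level further. Each later step, from $l$ to $l+1$, costs a factor $ws_l$. Hubs of weight at least $w$ have frequency about $w^{-\alpha}$, and the two effects balance after about $\alpha$ steps.

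**Theorem 2.** *Assume Eq. (1), let $\rho\in(0,1)$ and $\beta\in[0,1]$, and define $\theta$ by Eq. (3). There is $\kappa>0$ such that the stationary point satisfies*
$$
s_i\asymp\begin{cases}
\theta^{-i/(\alpha-1)}\exp(-\kappa\theta^i)&\text{if }\beta>0\text{ and }\alpha\in\mathbb Z,\text{ or if }\beta=0\text{ and }\alpha=2,\\
\exp(-\kappa\theta^i)&\text{otherwise.}
\end{cases}
$$

The proof is also in Appendix B. Forwarding ties therefore loses the classical base $2$ for every $\alpha$. Keeping ties retains it exactly when $\alpha\ge2$.

## IV. Maximum Workload on Static and Dynamic Graphs

### A. Uncorrelated Graphs

We return to the stochastic system, with weights $w_1,\dots,w_N$ of mean $1$. User $u$ polls $v$ with probability $P_{uv}$, and a task that polls its own origin stays there. On a graph with degrees $d_u$, we have $P_{uv}=\mathbf 1_{u\sim v}/d_u$.

Write $P(U,V)=\sum_{u\in U,v\in V}P_{uv}$ and $w(V)=\sum_{v\in V}w_v$. We call $P$ *$\eta$-uncorrelated* if
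$$
\Big|P(U,V)-\frac{|U|\,w(V)}N\Big|\le\eta\,(|U|+|V|)\qquad\text{for all }U,V\subseteq\mathcal N. \tag{5}
$$

**Assumption 1.** For some $\eta\ge N^{-1/4}$:

- All weights are at least $a$. The upper bound in Eq. (1) holds for all $x\ge1$, and the lower bound holds for $1\le x\le1/\eta$.
- The polling matrix $P(t)$ is an irreducible Markov chain on finitely many $\eta$-uncorrelated matrices, independent of task generation and service.

A static graph is a chain with one state. If neighbors are sampled afresh at each poll, then $P_{uv}=w_v/N$ and Eq. (5) holds with no error, even for bounded mean degree. Chung–Lu graphs [6] give another example.

**Lemma 2.** *Fix $\epsilon>0$. Suppose that the weights obey the upper bound in Eq. (1), and that $k_u=\bar kw_u\in[N^\epsilon,N^{1-\epsilon}]$ for all $u$. Link each pair independently with probability $\min(1,k_uk_v/(N\bar k))$. With probability $1-o(1)$, the graph has no isolated user and its polling matrix is $N^{-c}$-uncorrelated, where $c=c(\epsilon,\alpha)>0$.*

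See Appendix E for the proof.

### B. Maximum Workload and Optimal Tie Breaking

Let $M=\max_uQ_u$. In the next two theorems, $C$ and $\eta_0>0$ depend only on $\rho,\beta,\alpha,a,A$.

**Theorem 3.** *Under Assumption 1 with $\eta\le\eta_0$, the system has a unique stationary law. Under this law, with probability at least $1-1/N$,*
$$
\log_\theta\log\frac1\eta-C\;\le\;M\;\le\;\log_\theta\log\frac1\eta+C\,\frac{\log N}{\log(1/\eta)} .
$$

An *online rule* assigns each task, on arrival and irrevocably, to its origin or to the polled user. It may use randomness, the weights, and the whole history of the graph and the workloads.

**Theorem 4.** *Under Assumption 1 with $\eta\le\eta_0$, for every online rule, every initial state and every time $t\ge1$, with probability at least $1-1/N$,*
$$
M(t)\ge\log_{\theta^*}\log(1/\eta)-C .
$$

The upper bound is proved in Appendix C and both lower bounds in Appendix D. Taking $\eta=N^{-c}$ with $c$ small gives the following.

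**Corollary 1.** *Suppose that all weights are at least $a$, and that Eq. (1) holds with its lower bound restricted to $x\le N^\epsilon$. Let neighbors be sampled afresh, or taken from a graph satisfying the conclusion of Lemma 2, or from a graph that switches among such graphs as in Assumption 1, at any rate. Then in equilibrium, with probability $1-o(1)$,*
$$
M=\frac{\log\log N}{\log\theta}+O(1).
$$
*No online rule improves on $\beta=0$ by more than $O(1)$.*

### C. Discussion

**Cost of forwarding ties.** The table lists the two bases and the limiting ratio of the maximum workloads in Corollary 1.

| $\alpha$ | 1.5 | 2 | 2.5 | 3 | 4 |
|---|---|---|---|---|---|
| $\theta_\alpha$ (for $\beta>0$) | 1.366 | 1.618 | 1.740 | 1.839 | 1.928 |
| $\theta^*$ (for $\beta=0$) | 1.5 | 2 | 2 | 2 | 2 |
| $\log\theta^*/\log\theta_\alpha$ | 1.30 | 1.44 | 1.25 | 1.14 | 1.06 |

**Sparse static graphs.** Our results do not cover static graphs of bounded mean degree, and some restriction of this kind is necessary. Take a fixed link at a user of bounded degree. With probability at least $e^{-Ci\log i}$, it is polled $2i$ times in a unit of time during which neither end completes a task. One end then holds at least $i$ tasks, so the tail cannot be doubly exponential. In particular, we do not rely on the convergence statements of [1].

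## V. Related Work

**Queues on graphs.** Gast [7] studies Po2 on bounded-degree graphs by a pair approximation. Budhiraja *et al.* [8] recover the classical mean field limit on nearly regular graphs of growing degree. Goldsztajn *et al.* obtain fluid limits when the graph is resampled symmetrically, so that hubs do not persist [9]. They also show that servers with skewed neighborhoods saturate [10]. Luczak and McDiarmid [4] locate the maximum workload on the complete graph, and Fernley and Gerencsér [11] find its order on dynamic regular hypergraphs at small load. To our knowledge, its leading constant was not known for power-law degrees.

**Balls into bins.** Without departures, Kenthapadi and Panigrahy [12] treat nearly regular graphs, and Wieder [13] treats biased sampling. Bansal *et al.* [14] give an $O(\log\log N)$-competitive algorithm for uniformly sampled edges of any graph, and show that the greedy rule can be far from optimal on irregular graphs. Our graphs are more special, but we identify the optimum up to an additive constant.

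**Fibonacci bases.** Vöcking [15] showed that asymmetric sampling and tie breaking can improve the base, with Fibonacci constants as the result. Bramson *et al.* [16] study uniform sampling with power-law *service times*. For two choices and service tail index $\alpha+1$, their recursion has the same characteristic equation as Eq. (2), and they identify $\lim i^{-1}\log\log(1/s_i)$ under an independence ansatz. Here service is exponential, and the recursion is caused by hubs accepting ties.

**Proof techniques.** We adapt the layered induction of Azar *et al.* [17], a rank coupling of the kind used by Turner [18], and the iterated stationary drift bounds of Liu *et al.* [19]. The step that handles hubs is the moment inequality in Eq. (10), which trades one workload level for one degree moment.

## VI. Conclusion

For power-law degrees of finite mean and uncorrelated polling, two-choice collaboration keeps a doubly exponential mean field tail, but its base depends on the tie rule. Forwarding ties gives the generalized Fibonacci base $\theta_\alpha$, while keeping them gives $\min(\alpha,2)$. Under the conditions of Corollary 1, keeping ties minimizes the maximum workload up to an additive constant, and it requires no knowledge of the degrees.

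## Appendix A: Proof of Existence and Uniqueness (Theorem 1)

Expanding $z_{k,j}$ gives $\sum_kp(k)q_{k,j}z_{k,j}=s_j\tilde s_j-s_{j+1}\tilde s_{j+1}$. Hence, whenever $s_{k,j}\downarrow0$ for every $k$,
$$
\sum_kp(k)\sum_{j>i}F_{k,j}(\boldsymbol s)=\rho s_i\tilde s_i-s_{i+1}. \tag{6}
$$
This proves the identity at any stationary point.

**Existence.** On arrays with $1=s_{k,0}\ge s_{k,1}\ge\dots\ge0$, define
$$
T(\boldsymbol s)_{k,0}=1,\qquad T(\boldsymbol s)_{k,i}=s_{k,i}+\frac{F_{k,i}(\boldsymbol s)}{2+w_k}.
$$
Since $z_{k,i}\le1+w_k$, the map performs one step of a birth–death chain for each $k$, so it preserves this set of arrays. For fixed $z_{k,i-1}$, the entry $T(\boldsymbol s)_{k,i}$ is a convex combination of $s_{k,i-1},s_{k,i},s_{k,i+1}$. It is also nondecreasing in $z_{k,i-1}$, which is nondecreasing in $\boldsymbol s$. Thus $T$ is monotone.

The iterates $\boldsymbol s^{(m)}$ from the empty state therefore increase, which means $\boldsymbol F(\boldsymbol s^{(m)})\ge0$. They vanish above level $m$, so Eq. (6) gives $s^{(m)}_i\le\rho^i$. By dominated convergence, their limit $\boldsymbol s^*$ is a stationary point.

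**Uniqueness.** Any stationary point $\boldsymbol s$ dominates every iterate, and hence $\boldsymbol s^*$. If the two agree at level $i$, then $s_{i+1}=s^*_{i+1}$ by Eq. (6). Dominance then forces agreement at level $i+1$ for every $k$. ∎

## Appendix B: Proof of the Workload Tail

### 1. Basic Estimates

Integrating the upper bound in Eq. (1) gives, for $K\ge1$ and $1\le m\le n$,
$$
\mathbb E[W^m;W>K]\le CK^{m-\alpha},\qquad
\mathbb E[W(W\wedge K)^n]\le C\Lambda(K),\qquad
\langle w^m\rangle_i\le Cs_i^{1-m/\alpha}. \tag{7}
$$
The third bound follows from the first by splitting at $K=s_i^{-1/\alpha}$.

At the stationary point, $0<s_{i+1}\le\rho s_i$ and $q_{k,j+1}=\rho z_{k,j}q_{k,j}$. We claim that
$$
\frac{\rho z_{k,i}}{1+\rho z_{k,i}}\,s_{k,i}\le s_{k,i+1}\le\rho z_{k,i}s_{k,i}. \tag{8}
$$
The upper bound follows by summing over $j\ge i$, since $z_{k,j}$ is nonincreasing in $j$. The lower bound follows from $s_{k,i+1}\ge q_{k,i+1}=\rho z_{k,i}(s_{k,i}-s_{k,i+1})$.

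Put $i'=i$ if $\beta>0$ and $i'=i+1$ if $\beta=0$. Then $z_{k,i}\le\tilde s_i+w_ks_{i'}$, so for $f\ge0$,
$$
\langle f\rangle_{i+1}\le\rho\big(\tilde s_i\langle f\rangle_i+s_{i'}\langle wf\rangle_i\big). \tag{9}
$$
If $f$ is nondecreasing, Chebyshev's association inequality gives $\langle w\rangle_i\langle f\rangle_i\le\langle1\rangle_i\langle wf\rangle_i$. Therefore
$$
\langle f\rangle_{i+1}\le\tilde s_i\langle f\rangle_i+s_{i'}\langle wf\rangle_i\le2s_i\langle wf\rangle_i. \tag{10}
$$

Finally, let $K_j=1/s_j$. For $j\ge1$,
$$
\mathbb E\big[(W\wedge K_j)^{n+1};W\ge K_{j-1}\big]\ge a\int_{K_{j-1}}^{K_j}x^{-\delta}\,dx\ge c\Lambda(K_j). \tag{11}
$$
The first inequality integrates the lower bound in Eq. (1). For $\delta<1$, the second follows from $K_{j-1}\le\rho K_j$. For $\delta=1$, the integral is $I=\log(1/(\rho\tilde s_{j-1}))$. We have $I\ge\log(1/\rho)$, and Eq. (7) gives $I\ge(1-1/\alpha)\log K_{j-1}-C$. Hence $\Lambda(K_j)=1+I+\log K_{j-1}\le CI$.

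### 2. Proof of Lemma 1

**Upper bound for $\beta>0$.** Let $j=i-n$. Applying Eq. (10) to $f=(w\wedge K_j)^n$ and using Eq. (7),
$$
\langle w^n\rangle_{j+1}\le Cs_j\Lambda(K_j)+CK_j^{-\delta}\le Cs_j\Lambda(K_j).
$$
Eq. (10) also gives $\langle w^m\rangle_{i+1-m}\le2s_{i-m}\langle w^{m+1}\rangle_{i-m}$ for $0\le m<n$. Chaining these bounds yields $s_{i+1}\le Cs_i\cdots s_j\Lambda(K_j)$.

**Lower bound for $\beta>0$.** Let $w_k\ge K_{j-1}$. For $l<j$ we have $z_{k,l}\ge\beta w_ks_l\ge\beta\rho^{-(j-1-l)}$. By Eq. (8),
$$
s_{k,j}\ge\prod_{m\ge0}\big(1+\rho^{m-1}/\beta\big)^{-1}>0 .
$$
For $j\le l\le i$ we have $(w_k\wedge K_j)s_l\le1$, so Eq. (8) gives $s_{k,l+1}\ge\frac{\rho\beta}2(w_k\wedge K_j)s_l\,s_{k,l}$. Thus
$$
s_{k,i+1}\ge c\,(w_k\wedge K_j)^{n+1}s_j\cdots s_i .
$$
Now sum over these $k$ with weights $p(k)$ and apply Eq. (11).

**The case $\beta=0$.** Put $r_i=\tilde s_i/s_i$, so that $s_{i+1}=\rho s_i^2r_i$ and $r_i\ge1/\bar k$.

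If $\alpha>2$, take $f=w$ in Eq. (9) and divide by $s_{i+1}$. This gives $r_{i+1}\le r_i+\langle w^2\rangle_i$. The last term is summable by Eq. (7), so $r_i\asymp1$.

If $\alpha\le2$, then $n=1$. Taking $f=w\wedge K_{i+1}$ in Eq. (9) and using Eq. (7),
$$
\tilde s_{i+1}\le\rho\tilde s_i^2+Cs_{i+1}\Lambda(K_{i+1}),\qquad\text{so}\qquad r_{i+1}\le r_i+C\Lambda(K_{i+1}).
$$
The second inequality of Eq. (11) now gives $r_i\le1+C\int_1^{K_i}x^{-\delta}dx\le C\Lambda(K_i)$.

Conversely, $z_{k,l}\ge w_ks_{l+1}$. For $w_k\ge K_{i-1}$, the product argument above gives $s_{k,i-1}\ge c$, and one more step gives $s_{k,i}\ge c(w_k\wedge K_i)s_i$. Summing with weights $p(k)w_k$ and using Eq. (11), we obtain $r_i\ge c\Lambda(K_i)$. ∎

### 3. Proof of Theorem 2

Let $\ell_i=\log(1/s_i)$. Lemma 1 says that
$$
\ell_{i+1}=\sum_{j=1}^dc_j\ell_{i+1-j}+e_i,\qquad\text{where}\quad\sum_{j=1}^dc_j\theta^{-j}=1.
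$$
For $\beta>0$, we have $d=n+1$ and $(c_j)=(1,\dots,1,\delta)$. For $\beta=0$, we have $d=1$ and $c_1=\theta^*$. In the second case of the theorem, $e_i=O(1)$. In the first, $\sum_jc_j=\alpha$ and $e_i=-\log(1+\ell_{i+1-d})+O(1)$.

**Solving the recursion.** We claim that $e_i=O(i^b)$, with $b\in\{0,1\}$, implies $\ell_i=\kappa\theta^i+O(i^b)$ for some real $\kappa$.

Set $h_j=\sum_{l\ge1}c_{j+l}\theta^{-l}$, with $c_l=0$ for $l>d$. Since $(c_j)$ is nonincreasing, $1=h_0>h_1>\dots>h_d=0$. Moreover, $\theta h_j=c_{j+1}+h_{j+1}$. Hence $y_i=\sum_jh_j\ell_{i-j}$ satisfies $y_{i+1}=\theta y_i+e_i$, and so $y_i=\kappa'\theta^i+O(i^b)$. With $\kappa=\kappa'/\sum_jh_j\theta^{-j}$, this reads
$$
\sum_{j=0}^{d-1}h_j\big(\ell_{i-j}-\kappa\theta^{i-j}\big)=O(i^b).
$$
By the Eneström–Kakeya theorem, a polynomial whose positive coefficients strictly decrease from the leading one has all its roots in the open unit disc. The last recursion is therefore stable, which proves the claim.

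**Conclusion.** Since $\ell_{i+1}-\ell_i=\log(1/(\rho\tilde s_i))\to\infty$, any such $\kappa$ is positive. This settles the second case.

In the first case, $s_{i+1}\ge\rho s_i^2/\bar k$ gives $\ell_i=O(2^i)$, so $e_i=O(i)$. The claim yields $\ell_i\sim\kappa\theta^i$, and hence $e_i=-i\log\theta+O(1)$. The sequence $\ell_i-i\log\theta/(\alpha-1)$ then satisfies the recursion with bounded error. A second use of the claim completes the proof. ∎

## Appendix C: Proof of the Upper Bound in Theorem 3

We decrease $\eta_0$ when needed, which also makes $N\ge\eta_0^{-4}$ large. Note that $N\eta^2\ge\sqrt N$. Let $H_i=\{u:Q_u\ge i\}$, and now write
$$
\langle f\rangle_i=\frac1N\sum_{u\in H_i}f(w_u),\qquad S_i=\langle1\rangle_i,\qquad\tilde S_i=\langle w\rangle_i .
$$
With $S,\tilde S$ in place of $s,\tilde s$, Eq. (7) and the second inequality of Eq. (10) hold in every state.

### 1. An Exponential Bound

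**Lemma 3.** *There is a unique stationary law, and it has finite mean workload. Under it, the event*
$$
\mathcal E_0=\Big\{\tfrac1N\textstyle\sum_u(Q_u-l)^+\le C(\rho^l+\eta)\ \text{ for all }l\ge0\Big\}
$$
*has probability at least $1-e^{-c\sqrt N}$.*

*Proof.* Let $Y$ consist of $N$ independent M/M/1 queues of load $\rho$. Start both systems empty and rank their queues in decreasing order. Couple them so that task generations and potential services occur at equal ranks. We show that
$$
\Delta_l=\sum_u(Y_u-l)^+-\sum_u(Q_u-l)^+\ge0\qquad\text{for all }l\ge0
$$
is preserved. Each event changes $\Delta_l$ by at most one, so suppose $\Delta_l=0$.

- Since $\Delta_{l+1}\ge0$, we have $\#\{Y_u>l\}\le\#\{Q_u>l\}$. A service that lowers the first sum therefore lowers the second.
- Since $\Delta_{l-1}\ge0$, we have $\#\{Y_u\ge l\}\ge\#\{Q_u\ge l\}$, and this is trivial for $l=0$. An arrival raises the second sum only if its origin holds at least $l$ tasks. It then raises the first sum too.

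Thus $Y=0$ forces $Q=0$. The empty state is reachable from every state, so there is a unique stationary law, and the domination passes to it.

In equilibrium, the variables $(Y_u-l)^+$ are independent and uniformly subexponential, with mean $\rho^{l+1}/(1-\rho)$. By Bernstein's inequality, their average exceeds this mean by $\eta$ with probability at most $e^{-cN\eta^2}$. Take a union bound over $l\le\lceil\log\eta/\log\rho\rceil$, and use monotonicity for larger $l$. ∎

### 2. A Stochastic Version of Eq. (9)

Let $\mathcal L$ be the generator. In equilibrium, $\mathbb E\mathcal L\phi=0$ for every function $\phi(Q)$ with bounded increments.

**Lemma 4.** *Let $0\le f(w)\le(1\vee w)^n$ and $y\ge\eta^{\delta/\alpha}$. Suppose that $\tilde S_i\langle f\rangle_i+S_{i'}\langle wf\rangle_i\le y$ on a set of states $\mathcal E\subseteq\mathcal E_0$. Then*
$$
\langle f\rangle_{i+1}\le Cy\big(1+\log^+(1/y)\big)
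$$
*on a set $\mathcal E'\subseteq\mathcal E$ with $\mathbb P(\mathcal E'^c)\le\frac4\eta\big(\mathbb P(\mathcal E^c)+e^{-N\eta^2/4}\big)$. The constant $C$ does not depend on $f,i,y$.*

*Proof.* For $y\ge1$ this follows from $\mathbb EW^n\le C$. For $y<1$, put
$$
R=y^{-n/\delta},\qquad g=\frac{f\wedge R}R,\qquad\gamma=\frac yR=y^{\alpha/\delta}\ge\eta,\qquad Z=\frac1N\sum_ug(w_u)(Q_u-i)^+ .
$$
By Eq. (7),
$$
\langle f\rangle_{i+1}\le RZ+\mathbb E[W^n;W^n>R]\le RZ+Cy. \tag{12}
$$

**Drift of $Z$.** Consider a task from $u$ that polls $v$. If it is kept, it raises $Z$ only when $u,v\in H_i$. If it is forwarded, it raises $Z$ only when $v\in H_i$ and $u\in H_{i'}$. Write $g=\int_0^1\mathbf 1_{g>x}\,dx$ and apply Eq. (5) to each level set. On $\mathcal E$, this gives
$$
\mathcal LZ\le\tilde S_i\langle g\rangle_i+S_{i'}\langle wg\rangle_i+4\eta-\langle g\rangle_{i+1}\le5\gamma-\langle g\rangle_{i+1}.
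$$
Let $l=\lceil\log\gamma/\log\rho\rceil$. On $\mathcal E_0$,
$$
Z\le l\langle g\rangle_{i+1}+\frac1N\sum_u(Q_u-l)^+\le l\langle g\rangle_{i+1}+C_1\gamma .
$$
Set $z_0=(6l+C_1)\gamma$. Then $\mathcal LZ\le-\eta$ on $\mathcal E\cap\{Z\ge z_0\}$, while $\mathcal LZ\le1$ everywhere.

**Tail of $Z$.** Let $\nu=N\eta/4$ and choose $\psi$ with $\psi'(x)=\min(1,e^{\nu(x-z_0-\eta)})$. For $|h|\le1/N$,
$$
\psi(x+h)-\psi(x)\le\psi'(x)\,\frac{e^{\nu h}-1}\nu\le\psi'(x)(h+\nu h^2).
$$
Jumps of $Z$ have size at most $1/N$ and total rate at most $2N$. Hence $\mathcal L\psi(Z)\le\psi'(Z)(\mathcal LZ+\eta/2)$. Taking expectations,
$$
0\le-\frac\eta2\,\mathbb P(\mathcal E,\,Z\ge z_0+\eta)+\frac32\Big(\mathbb P(\mathcal E^c)+e^{-N\eta^2/4}\Big).
$$
Take $\mathcal E'=\mathcal E\cap\{Z<z_0+\eta\}$ and apply Eq. (12). ∎

### 3. Induction over Levels

We apply Lemma 4 repeatedly, starting from $\mathcal E_0$ and shrinking the event each time. Levels are shifted by a constant $J$ chosen below. The constants in $O(i)$ do not depend on $J$.

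**The case $\beta>0$.** Let $x_i=\exp(-\theta^i-i^2)$, and suppose that $S_{J+j}\le x_j$ for $i-n\le j\le i$. Put $K=1/x_{i-n}$. By Eqs. (7) and (10), Lemma 4 applies at level $J+i-n$ with $f=(w\wedge K)^n$ and $y=Cx_{i-n}\Lambda(K)$. Adding $\mathbb E[W^n;W>K]$, we obtain
$$
\langle w^n\rangle_{J+i-n+1}\le e^{O(i)}x_{i-n}^\delta .
$$
Next, for $m=n-1,\dots,0$, apply it at level $J+i-m$ with $f=w^m$. By Eq. (10), we may take $y$ to be $2x_{i-m}$ times the preceding bound. Using Eq. (2), the result is
$$
S_{J+i+1}\le e^{O(i)}x_i\cdots x_{i-n+1}x_{i-n}^\delta=\exp\big(-\theta^{i+1}-\alpha i^2+O(i)\big).
$$
Since $\alpha>1$, this is at most $x_{i+1}$ once $i$ is at least some constant $i_0>n$.

**The case $\beta=0$.** Let
$$
x_i=\exp(-\theta^i-2i^2),\qquad\tilde x_i=\exp\big(-(\theta-1)(\theta^i+i^2)\big),
$$
and suppose that $S_{J+i}\le x_i$ and $\tilde S_{J+i}\le\tilde x_i$. Lemma 4 with $f=1$ and $y=2x_i\tilde x_i$ gives, for $i$ at least some constant $i_0$,
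$$
S_{J+i+1}\le\exp\big(-\theta^{i+1}-(\theta+1)i^2+O(i)\big)\le x_{i+1}.
$$
Now put $K=1/x_{i+1}$. For every $\alpha>1$, Eq. (7) gives $\mathbb E[W(W\wedge K)]\le CK^{2-\theta}(1+\log K)$. So Lemma 4 applies at level $J+i$ with $f=w\wedge K$ and $y=\tilde x_i^2+Cx_{i+1}^{\theta-1}(1+\log K)$. Adding $\mathbb E[W;W>K]\le Cx_{i+1}^{\theta-1}$ and using $\theta\le2$, we get, after increasing $i_0$,
$$
\tilde S_{J+i+1}\le\exp\big(-(\theta-1)(\theta^{i+1}+2i^2)+O(i)\big)\le\tilde x_{i+1}.
$$

**Start and end of the induction.** On $\mathcal E_0$ we have $S_J\le C(\rho^{J-1}+\eta)$ and $\tilde S_J\le CS_J^{1-1/\alpha}$. Hence the hypotheses hold at $i=i_0$ if $J$ is a large constant and $\eta_0$ is small.

Every $y$ used in step $i$ is at least $x_i^{2\alpha}$. This justifies writing the logarithmic factors as $e^{O(i)}$. It also shows that Lemma 4 is applicable while $x_i\ge\eta^b$, where $b=\delta/(2\alpha^2)$. Stopping at the first $i$ with $x_i<\eta^b$, we obtain a deterministic level
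$$
L\le\log_\theta\log(1/\eta)+C\qquad\text{with}\qquad S_L\le\eta^b .
$$
Lemma 4 was used $O(\log\log N)$ times. The failure probability is therefore at most $N^{O(\log\log N)}e^{-c\sqrt N}\le N^{-3}$.

### 4. The Last Levels

When $S_L\le\eta^b$, Eq. (7) gives $\tilde S_L+2\eta\le\eta^c\le1/2$. A task joins a queue of length at least $i$ exactly when both users lie in $H_i$. Stationarity of $\sum_u(Q_u-i)^+$ and Eq. (5) thus give, for $i\ge L$,
$$
\mathbb ES_{i+1}=\frac\rho N\,\mathbb E\,P(H_i,H_i)\le\mathbb E\big[S_i(\tilde S_i+2\eta)\big]\le\eta^c\,\mathbb ES_i+2N^{-3}.
$$
Hence
$$
\mathbb P(M\ge L+j)\le N\,\mathbb ES_{L+j}\le N\eta^{cj}+4N^{-2}.
$$
For $j=\lceil3\log N/(c\log(1/\eta))\rceil$, this is at most $5N^{-2}$. ∎

## Appendix D: Proof of the Lower Bounds

### 1. Common Setup

Shift time so that the system is observed at time $1$. Realize services by independent rate-one Poisson clocks. Condition on the past at time $0$, on the path of $P$, and on these clocks. Tasks from $u$ that poll $v$ still form independent Poisson processes of intensities $\rho P_{uv}(t)$.

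Call a user *frozen* if its clock does not ring in $[0,1]$. Let $B_K$ be the set of frozen users of weight at least $K$. By Hoeffding's inequality and a union bound over at most $N$ sets, with probability at least $1-Ne^{-2\sqrt N}$ we have $|B_K|/N\ge e^{-1}\mathbb P(W\ge K)-\eta$ for all $K$. In that case at least $N/3$ users are frozen, and with $c_0=a/(2e)$,
$$
|B_K|\ge c_0NK^{-\alpha}\qquad\text{for }1\le K\le\eta^{-1/(2\alpha)}. \tag{13}
$$

Let $t_j=1-2^{-j}$, and let $I_j=(t_j,t_{j+1}]$, of length $\tau_j=2^{-j-1}$. The average $P^{(j)}$ of $P(t)$ over $I_j$ satisfies Eq. (5). Let $G_j$ be the set of frozen users with at least $j$ tasks at time $t_j$. Frozen workloads do not decrease, so $G_j\ne\emptyset$ implies $M(1)\ge j$.

Each proof below uses a base $\vartheta$ and a decreasing sequence $x_j\ge\exp(-C\vartheta^j)$. We let $L$ be the largest integer with $\exp(-C\vartheta^L)\ge\eta^{1/(4\alpha)}$. Then $L=\log_\vartheta\log(1/\eta)+O(1)$, and $x_j\ge\eta^{1/(4\alpha)}$ for $j\le L$.

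### 2. Proof of Theorem 4

Take $\vartheta=\theta^*$. Let $x_0=1/3$ and $x_{j+1}=e^{-C_2(j+1)}x_j^{\vartheta}$, with $C_2$ large. Then $\log(1/x_j)\le C\vartheta^j$ and $\sum_{l>j}x_l\le2x_{j+1}$.

Suppose that $j<L$ and $|G_j|\ge Nx_j$. We claim that, with conditional probability at least $1-e^{-c\sqrt N}$, at least $3Nx_{j+1}$ tasks arriving in $I_j$ join frozen users who already hold at least $j$ tasks. We use the fact that a Poisson variable of mean $m$ is below $m/2$ with probability at most $e^{-m/8}$.

**The case $\alpha\ge2$.** Every task with both users in $G_j$ qualifies. The number of these tasks is Poisson with mean at least
$$
\rho\tau_jN(ax_j^2-2\eta)\ge\tfrac12\rho\tau_jaNx_j^2\ge6Nx_{j+1}.
$$

**The case $\alpha<2$.** Put $K=8(j+1)/(\rho\tau_jx_j)$. Since $2^L$ is polylogarithmic in $1/\eta$, Eq. (13) applies. It gives $|B_K|\ge3Nx_{j+1}\ge\eta N$. The number of tasks from $G_j$ that poll $B_K$ is Poisson with mean at least
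$$
\rho\tau_j\big(x_jK|B_K|-2\eta N\big)\ge4(j+1)|B_K| .
$$
So there are at least $2(j+1)|B_K|$ of them with the required probability. Any that joins a user holding fewer than $j$ tasks must join $B_K$, and this can happen at most $j|B_K|$ times. At least $|B_K|$ tasks remain, which proves the claim.

**Conclusion.** Let $N_l$ be the number of frozen users with at least $l$ tasks at time $t_{j+1}$. The claim gives
$$
\sum_{l>j}N_l\ge3Nx_{j+1}>N\sum_{l>j}x_l .
$$
Hence some $l>j$ has $|G_l|\ge N_l\ge Nx_l$. By a union bound, this implication holds for all $j<L$ except with probability $Le^{-c\sqrt N}$. Starting from $j=0$, we reach some $l\ge L$ with $G_l\neq\emptyset$. ∎

Applied in equilibrium, Theorem 4 gives the lower bound in Theorem 3 for $\beta=0$.

### 3. Lower Bound in Theorem 3 for $\beta>0$

Take $\vartheta=\theta_\alpha$. Let $x_j=1$ for $j<0$, let $x_0=1/3$, and set
$$
x_{i+1}=e^{-C_3(i+1)^2}x_i\cdots x_{i-n+1}x_{i-n}^\delta .
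$$
By Eq. (2) and induction, $\log(1/x_i)\le\vartheta^i\big(\log3+C_3\sum_{j=1}^ij^2\vartheta^{-j}\big)\le C\vartheta^i$.

Give each task an independent mark with probability $\beta$, meaning that it is forwarded in a tie. A user $v\in G_j$ belongs to $G_{j+1}$ if it is polled during $I_j$ by a marked task from $G_j$. Given the past at $t_j$, these events are independent over $v$ and have probabilities
$$
1-\exp\big(-\rho\beta\tau_jP^{(j)}(G_j,\{v\})\big).
$$
Applying Eq. (5) to the set of $v$ for which the summand is positive,
$$
\sum_v\Big(\frac{w_v|G_j|}N-P^{(j)}(G_j,\{v\})\Big)^+\le2\eta N .
$$
The function $1-e^{-x}$ is $1$-Lipschitz and at least $\frac12\min(1,x)$ on $[0,\infty)$. So for each fixed $K$ and $j$, Hoeffding's inequality gives, except with probability $e^{-2\sqrt N}$,
$$
|G_{j+1}\cap B_K|\ge\frac{\rho\beta\tau_j}2\min\Big(1,\frac{K|G_j|}N\Big)\,|G_j\cap B_K|-3\eta N. \tag{14}
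$$
By a union bound, we may assume Eq. (14) for all $j<L$ and all $K=1/x_{i-n}$ with $0\le i<L$.

Suppose that $|G_j|\ge Nx_j$ for $0\le j\le i$, where $i<L$. Take $K=1/x_{i-n}$, so that
$$
\prod_{j=0}^i\min(1,Kx_j)=K^nx_i\cdots x_{i-n+1}.
$$
Iterating Eq. (14) from Eq. (13) gives
$$
\frac{|G_{i+1}|}N\ge c_0\,x_{i-n}^\delta\,x_i\cdots x_{i-n+1}\prod_{j=0}^i\frac{\rho\beta\tau_j}2-3L\eta .
$$
For large $C_3$, the first term is at least $2x_{i+1}$. Also $3L\eta\le\eta^{1/(4\alpha)}\le x_{i+1}$. Thus $|G_{i+1}|\ge Nx_{i+1}$, and by induction $G_L\ne\emptyset$.

The failure probabilities in this appendix sum to at most $e^{-c\sqrt N}$. Together with Appendix C, this proves Theorem 3. ∎

## Appendix E: Proof for Chung–Lu Graphs (Lemma 2)

Let $\hat P_{uv}=\mathbf 1_{u\sim v}/k_u$. Then $\mathbb E\hat P_{uv}\le w_v/N$, with equality unless $v=u$ or $w_v>N/k_u\ge N^\epsilon$. By Eq. (7), every row satisfies
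$$
\sum_v\Big|\frac{w_v}N-\mathbb E\hat P_{uv}\Big|\le\xi:=N^{-\epsilon}+CN^{-\epsilon(\alpha-1)} .
$$
For fixed $U,V$, the quantity $\hat P(U,V)$ is a sum, over unordered pairs, of independent variables in $[0,2N^{-\epsilon}]$. Its mean is at most $|U|$. With $\zeta=N^{-\epsilon/3}$ and any $m\ge|U|$, Bernstein's inequality gives
$$
\mathbb P\big(|\hat P(U,V)-\mathbb E\hat P(U,V)|>\zeta m\big)\le2\exp(-mN^{\epsilon/3}/6).
$$
There are at most $(2N)^m$ pairs with $|U|+|V|=m$. So with probability $1-o(1)$, every pair deviates by at most $\zeta(|U|+|V|)$.

The same bound with $U=\{u\}$, $V=\mathcal N$ and $m=1$ shows that, with probability $1-o(1)$, $|d_u/k_u-1|\le\zeta+\xi$ for all $u$. In particular, no user is isolated. Since $\sum_v|P_{uv}-\hat P_{uv}|=|d_u/k_u-1|$, the matrix $P$ is $2(\zeta+\xi)$-uncorrelated. ∎
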